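# An Intercept Is Worth a Factor $k$: Tight Bounds for Sublinear Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rows and columns of the data matrix must be read to train an $\ell_1$-regularized linear classifier with $k$ classes of equal size, $d$ bounded features, and the hinge or logistic loss. For radius $R$ and accuracy $\varepsilon$, the sublinear algorithm of Babichev, Ostrovskii and Bach makes $\widetilde O(R^2/\varepsilon^2)$ iterations, each reading one row and one column. In high dimension, and for $R$ above a threshold nearly linear in $k$, we prove that: (i) for arbitrary features the answer is $\Theta(R^2\log d/\varepsilon^2)$; (ii) if the model has an intercept, or the features are nonnegative, it is $\Theta(R^2\log d/(k\varepsilon^2))$; (iii) the second rate is attained with iterations of cost $O(d+n+k)$. For the hinge loss with arbitrary features and fixed accuracy, the complexity jumps from nearly linear to quadratic in $k$ when $R$ reaches the order $k\log k$.

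## 1 Introduction

We consider the training of linear classifiers with many classes. The data are a matrix $X\in[-1,1]^{n\times d}$ with rows $x_i$, and a label matrix $Y\in\mathbb R^{n\times k}$ with rows $y_i\in\{e_1,\dots,e_k\}$. The task is to minimize, over $U\in\mathbb R^{d\times k}$,
$$
F(U)=\frac1n\sum_{i=1}^n\ell(U^\top x_i,y_i)+\lambda\|U\|_1, \tag{1}
$$
where $\|\cdot\|_1$ is the entrywise norm. The loss has the Fenchel–Young form
$$
\ell(s,y)=\max_{v\in\Delta_k}\big\{(v-y)^\top s-\mathfrak f(v,y)\big\}, \tag{2}
$$
with $\mathfrak f(\cdot,y)$ convex and continuous on the simplex $\Delta_k$. We write $\ell_0=\ell(0,y)$ and focus on two cases:

- the *hinge loss*, with $\mathfrak f(v,y)=v^\top y-1$ and $\ell_0=1$;
- the *logistic loss*, with $\mathfrak f(v,y)=\sum_l v_l\log v_l$ and $\ell_0=\log k$.

By (2), $F(U)=\max_V f(U,V)$, where $V$ ranges over matrices with rows $v_i\in\Delta_k$, and
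$$
f(U,V)=\Phi(U,V-Y)-\mathcal F(V)+\lambda\|U\|_1,\qquad
\Phi(U,V)=\tfrac1n\operatorname{tr}[V^\top XU],\qquad
\mathcal F(V)=\tfrac1n\sum_i\mathfrak f(v_i,y_i).
$$

Babichev, Ostrovskii and Bach (2019) solve this saddle-point problem by stochastic mirror descent. If a minimizer has norm at most $R$, they reach accuracy $\varepsilon$ in $O(R^2\log^2(dk)/\varepsilon^2)$ iterations. An iteration reads one row and one column of $X$, and for the hinge loss it costs $O(d+n+k)$ operations.

This iteration count hides a dependence on $k$. Call the data *balanced* if every class has $n/k$ examples. At $U=0$, the maximum in (2) is attained by the uniform distribution on all classes (logistic) or on the wrong classes (hinge). For balanced data the resulting $V$ has column means $1/k$, whence
$$
F(U)\ge F(0)+(\lambda-2/k)\|U\|_1. \tag{3}
$$
The zero classifier is therefore $\varepsilon$-accurate unless $R>k\varepsilon/2$. So in every nontrivial balanced problem, the above guarantee asks for at least order $k^2$ iterations.

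One may hope for far fewer. Each class owns a fraction $1/k$ of the examples, which suggests that its stochastic gradient has variance of order $1/k$. Known hard binary problems do not rule this out: placing one on two of the $k$ classes only gives a lower bound of order $R^2/(k\varepsilon)^2$.

**Contributions and Outline.** We show that whether a factor $k$ can be saved depends on the presence of an intercept or on the signs of the features. Precise statements are in Sec. 2.

- *For arbitrary features, no polynomial factor can be saved.* Even on balanced data, $\Omega(R^2\log d/\varepsilon^2)$ rows and columns must be read, and so must $\widetilde\Omega(dR^2/\varepsilon^2)$ entries. The main construction is a "ladder" of about $\log k$ groups of classes, which makes a constant fraction of the objective depend on a bounded number of rare classes (Sec. 3.2). For the hinge loss it requires $R\gtrsim k\log k$, and we show that this threshold has the right order.
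- *With an intercept or nonnegative features, exactly a factor $k$ can be saved.* We give an algorithm with iterations of cost $O(d+n+k)$ for both losses (Sec. 4), and a matching lower bound (Sec. 3.3). The algorithm also controls the duality gap and extends to unequal class sizes.

**Related Work.** Row and column sampling goes back to Grigoriadis and Khachiyan (1995). Clarkson et al. (2012) developed it for binary classification, together with lower bounds, and Carmon et al. (2020) refined it for matrix games. The closest lower bound is the $\widetilde\Omega(d/\varepsilon^2)$ bound for the Lasso of Chen and de Wolf (2021). We borrow the device of hiding slightly biased columns from them and from Cesa-Bianchi et al. (2011). Alishahi et al. (2026) give nearly tight sampling bounds for relative approximation of regularized binary losses. Lei et al. (2019) study how multiclass generalization bounds depend on $k$ through the choice of norm. To our knowledge, neither the complexity of balanced problems nor its dependence on an intercept has been determined before.

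Our algorithm uses the Prod update of Cesa-Bianchi et al. (2007), in the composite dual averaging form of Xiao (2010). Nonnegativity is known to speed up sampling methods for packing and covering programs (Koufogiannakis and Young, 2014). Here the weights and gradients have both signs, and we instead absorb the variance terms into a small shift of the classifier.

## 2 Query Complexity of Balanced Problems

**Access Model.** An algorithm knows $Y,\lambda,R$ and the dimensions. It may be randomized and adaptive, and its computation is unrestricted. A *query* returns one row or one column of $X$. The algorithm is *$\varepsilon$-accurate* on a class of instances if its output satisfies $\mathbb EF(\widehat U)-\min F\le\varepsilon$ on each of them.

Let $\mathsf T_{\rm gen}$ be the least worst-case number of queries of an $\varepsilon$-accurate algorithm over the balanced instances that have a minimizer of norm at most $R$. Here $k$ and $d$ are fixed, while $n$ and $\lambda\ge0$ are arbitrary. Let $\mathsf T_{\rm dom}$ be the same quantity under the following assumption.

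**Assumption 1 (dominated features).** *There is a known map $h:[d]\to[d]$ such that $X_{ij}^2\le X_{i,h(j)}$ for all $i,j$.*

For nonnegative features one takes $h(j)=j$. If $X$ has an all-ones column, that is, an intercept penalized like any other weight, one maps every $j$ to that column.

Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize, and $\asymp$ denotes equality up to such constants.

**Theorem 2.1.** *Consider the hinge or the logistic loss. Let $k\ge C$, $0<\varepsilon\le c\ell_0$ and $d\ge(R/\varepsilon)^C$.*

*(a) If $R\ge Ck\ell_0\log k$, then*
$$
\mathsf T_{\rm gen}\asymp\frac{R^2\log d}{\varepsilon^2}.
$$
*If moreover $\varepsilon\le c\ell_0/\log(R/\varepsilon)$, then every $\varepsilon$-accurate algorithm with access to individual entries of $X$ reads at least $c\,dR^2/(\varepsilon^2\log^2(R/\varepsilon))$ of them in the worst case.*

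*(b) If $R\ge Ck\ell_0$, then*
$$
\mathsf T_{\rm dom}\asymp\frac{R^2\log d}{k\,\varepsilon^2}.
$$
*The lower bound holds for matrices that are nonnegative and also have an all-ones column.*

*All three lower bounds hold already for some $n=O(R^2\log d/\varepsilon^2)$.*

*Proof.* The lower bounds follow from Theorem 3.1, combined with Proposition 3.1 for (a) and Proposition 3.2 for (b).

For the upper bound in (a), sample $O(R^2\log d/\varepsilon^2)$ rows uniformly, minimize the sampled objective over $\|U\|_1\le R$, and apply Lemma A.1.

For the upper bound in (b), zero is optimal when $\lambda>2/k$, by (3). Otherwise apply Theorem 4.1 with $\bar\pi=2/k$. It requires $O(R^2\log d/(k\varepsilon^2)+R\log d/\varepsilon)$ iterations, and the first term dominates since $R\ge k\varepsilon$. ∎

**Remark 2.1.** By (a), the iteration count of Babichev et al. is optimal up to one logarithm, even for balanced classes. For $n\le d$, the total cost $\widetilde O((d+n+k)R^2/\varepsilon^2)$ of their iterations is also optimal in the worst case, up to logarithms. Appending a constant column to the hard instances changes the objective, and by (b) the new problems need order $k$ times fewer queries.

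The extra logarithm in the hypothesis of (a) is necessary (see Appendix B.3 for the proof).

**Proposition 2.1.** *For the hinge loss, $R\ge k$ and $\varepsilon\ge6/k$, one has*
$$
\mathsf T_{\rm gen}\le\Big\lceil C\exp\Big(\frac{9R}{k\varepsilon}\Big)\frac{R^2\log(3d)}{k\varepsilon^2}\Big\rceil.
$$

Fix a small $\varepsilon$, and let $d$ be a large fixed power of $k$. Then $\mathsf T_{\rm gen}\le k^{1+o(1)}$ whenever $R=o(k\log k)$, whereas $\mathsf T_{\rm gen}=k^{2+o(1)}$ at $R=Ck\log k$.

## 3 Lower Bounds

**Preliminary Reductions.** Let $k\ge256$. Both losses are invariant under adding a constant to all scores, and satisfy
$$
0\le\max_{l'}s_{l'}-s_l\le\ell(s,e_l)\le\ell_0+\max_{l'}s_{l'}-s_l,\qquad
\ell(2\ell_0e_l,e_l)\le\ell_0/k. \tag{4}
$$
Taking $v$ in (2) uniform on a set $G$ with $|G|\ge k/2$ gives
$$
\ell(s,e_l)\ge\frac78\ell_0+\frac1{|G|}\sum_{l'\in G}s_{l'}-s_l. \tag{5}
$$
The subgradients have the form $v-y$, so the losses are $1$-Lipschitz in the $\ell_1$-norm and $\sqrt2$-Lipschitz in the $\ell_2$-norm.

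In all lower bounds we set $\lambda=\ell_0/R$. Then $F(U)>F(0)$ whenever $\|U\|_1>R$, so the minimizers have norm at most $R$ for every matrix $X$. For fixed labels, let $\operatorname{opt}(X)=\min F$. This value does not change if we append a zero column or a convex combination of existing columns.

### 3.1 From Sensitivity to Query Complexity

A *template* consists of:

- balanced labels and a matrix $X^0\in[-1,1]^{n_0\times d_0}$, with $n_0\le8k^2$ and $d_0\le2k$;
- columns $g_1,\dots,g_m$ of $X^0$, with repetitions allowed and $m\le k$;
- disjoint sets of rows $I_1,\dots,I_m$, such that $|g_b|\le1/2$ on $I_b$;
- a number $\theta$ with $0<|\theta|\le1/4$.

For $\gamma\in[0,1]^m$, let $X(\gamma)$ be $X^0$ with the $m$ columns $g_b+\gamma_b\theta\mathbf 1_{I_b}$ appended. Given an integer $q\ge1$ and $\Gamma>0$, the template is *$(q,\Gamma)$-sensitive* if
$$
\operatorname{opt}(X(\gamma))\ge\operatorname{opt}(X(\mathbf 1))+\Gamma
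\quad\text{whenever}\quad\sum_b\gamma_b\le q-1. \tag{6}
$$
A *noisy copy* of $g_b$ is a column $g_b+\frac12\sum_{i\in I_b}\sigma_ie_i$ with $\sigma_i\in\{\pm1\}$.

The next theorem, proved in Appendix B.1, turns the single coarse gap (6) into a lower bound at every smaller accuracy.

**Theorem 3.1.** *Fix a $(q,\Gamma)$-sensitive template, and assume $\kappa:=R/\varepsilon\ge k$ and $d\ge\kappa^C$. Replicate all rows equally to reach any multiple $n\ge32\kappa^2\log(2dk)$ of $n_0$. Consider the $n\times d$ matrices formed by some $X(\gamma)$, noisy copies of the $g_b$, and zero columns. An algorithm that is $\varepsilon$-accurate on these matrices needs:*

*(i) at least $cq\,(\Gamma/(\theta\varepsilon))^2\log d$ row and column queries, if $\varepsilon\le\Gamma/8$;*

*(ii) at least $cd\,(\Gamma/(\theta\varepsilon\log\kappa))^2$ entry queries, if $m=1$ and $\varepsilon\le c\Gamma/\log\kappa$.*

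### 3.2 Arbitrary Features: a Ladder of Classes

By the Lipschitz property, every sensitive template has $\Gamma\le R|\theta|$. We show that balanced labels permit this extreme sensitivity, up to a constant.

**Proposition 3.1.** *If $k\ge2^{12}$ and $R\ge2^{12}k\ell_0\log_2k$, there is a $(1,2^{-11}\ell_0)$-sensitive template with $m=1$ and $|\theta|\le2^{15}\ell_0/R$.*

The idea is as follows. Most classes can lower their loss by putting a moderate weight on a private feature. Those features also appear in the examples of a smaller group of classes, which needs larger weights to keep up. The features of this group appear in the examples of a still smaller group, and so on. The last group has bounded size and weights of order $R$. A value of order $\ell_0/R$ in its features, on a constant fraction of all examples, then makes the whole chain expensive.

*Proof.* **1°. The data.** Choose $N\ge1$ so that the numbers $k_j=128\cdot2^j$, $0\le j<N$, satisfy $k/64<k_{N-1}\le k/32$. Let $k_N$ be the least multiple of $k_{N-1}$ that is at least $7k/8$. Then $\sum_jk_j\le k$ and $N+1\le\log_2k$. Take disjoint sets of classes $K_0,\dots,K_N$ of sizes $k_0,\dots,k_N$, and put
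$$
w_j=\frac{R}{32k_j}\Big(2^{-j}+\frac1{N+1}\Big),\qquad
\beta=\frac{8\ell_0}{w_0}\le\frac{2^{15}\ell_0}{R}\le\frac14 .
$$
The $w_j$ decrease with $j$, and
$$
\sum_{j=0}^Nk_jw_j\le\frac{3R}{32},\qquad
k_jk_{j+1}w_{j+1}\ge2R,\qquad
k_jw_{j+1}\ge\frac{R}{2^{11}(N+1)}\ge2k\ell_0\qquad(j<N). \tag{7}
$$
In particular, $w_N\ge2\ell_0$.

Define a matrix $Z$ with one feature per class and $8k_N$ examples per class. In every class, one eighth of the examples are *background* examples $x=\beta e_a$, with $a$ spread evenly over $K_0$. The other examples of class $l$ are
$$
x=\begin{cases}
(2\ell_0/w_N)\,e_l, & l\in K_N,\\
(w_{j+1}/w_j)\,e_l+e_a,\ \text{with $a$ spread evenly over }K_{j+1}, & l\in K_j,\ j<N,\\
0,&\text{otherwise.}
\end{cases}
$$
Let $Z'$ be obtained from $Z$ by setting the background rows to zero.

**2°. Upper bound for $Z'$.** Take $U$ diagonal, with $U_{ll}=w_j$ for $l\in K_j$ and zeros elsewhere. On every example the correct class has a maximal score, so the loss is at most $\ell_0$ by (4). The non-background examples of $K_N$ form a fraction at least $49/64$ of the data, and have loss at most $\ell_0/k$. Hence
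$$
\operatorname{opt}(Z')\le\Big(\frac{15}{64}+\frac1k+\frac3{32}\Big)\ell_0\le\frac38\ell_0 .
$$

**3°. Lower bound for $Z$.** Fix any $U$. Put $u_j=(k_jw_j)^{-1}\sum_{l\in K_j}U_{ll}$, and let $U[A,B]$ be the average entry of $U$ in the block $A\times B$. Let $\Lambda_j$ be the average loss on the non-background examples of $K_j$, and $\Lambda_{\rm bg}$ the average loss on the background.

Apply (5) with $G=K_N$ to bound $\Lambda_N$, and $\ell(s,e_l)\ge s_a-s_l$ to bound the other averages. This gives
$$
\begin{aligned}
\frac{\Lambda_N}{2\ell_0}&\ge\frac7{16}-u_N+\frac{U[K_N,K_N]}{w_N},\\
\frac{\Lambda_j}{w_{j+1}}&\ge u_{j+1}-u_j+\frac{U[K_j,K_{j+1}]}{w_j}-\frac{U[K_{j+1},K_j]}{w_{j+1}}\qquad(j<N),\\
\frac{\Lambda_{\rm bg}}{8\ell_0}&\ge u_0-\frac{U[K_0,[k]]}{w_0}.
\end{aligned}
$$
The corresponding fractions of the data are at least $1/2$, at least $\ell_0/w_{j+1}$ by (7), and exactly $1/8$. Losses are nonnegative, so the empirical risk is at least $\ell_0$ times the sum of the left-hand sides.

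In the sum of the right-hand sides, the $u_j$ cancel. By the middle inequality of (7), each block term gives each of its entries a coefficient of modulus at most $1/(2R)$. Every entry of $U$ belongs to at most two blocks. The risk is thus at least $\frac7{16}\ell_0-\lambda\|U\|_1$, and so $\operatorname{opt}(Z)\ge\frac7{16}\ell_0$.

**4°. The template.** The matrices $Z$ and $Z'$ differ in the $128$ columns $a\in K_0$. Append these columns of $Z'$ to $Z$ one at a time. The optimal value drops by at least $\ell_0/16$ in total, hence by at least $2^{-11}\ell_0$ when some column $a$ is appended. Let $X^0$ be the matrix just before this step. Take for $g_1$ column $a$ of $Z$, for $I_1$ the background rows equal to $\beta e_a$, and $\theta=-\beta$. ∎

**Remark 3.1.** The template itself is nonnegative. Negative entries appear only in the noisy copies, where they allow a mean of order $\ell_0/R$ to coexist with a constant variance.

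### 3.3 Dominated Features

**Proposition 3.2.** *If $R\ge64k\ell_0$, there is a $(\lceil k/32\rceil,\ell_0/4)$-sensitive template with $\theta=16k\ell_0/R$. All the matrices associated with it in Theorem 3.1 are nonnegative and have an all-ones column.*

*Proof.* Take one example per class, $X^0=[\mathbf 1,\frac12\mathbf 1]$, $m=k$, $g_b=\frac12\mathbf 1$ and $I_b=\{b\}$. Noisy copies have entries in $\{0,\frac12,1\}$, which gives the last claim.

Let $u_b\in\mathbb R^k$ be the row of $U$ attached to the $b$-th appended column. The score vector of example $b$ is $s+\theta\gamma_bu_b$, where $s$ does not depend on $b$. For $\gamma=\mathbf 1$, choose $u_b=\frac R{8k}e_b$ and set the other rows to zero. The scores are $2\ell_0e_b$ plus a constant, so $\operatorname{opt}(X(\mathbf 1))\le(\frac1k+\frac18)\ell_0$.

Now let $\sum_b\gamma_b\le k/32$. Then $G=\{b:\gamma_b\le1/16\}$ has at least $k/2$ elements. Discard the losses outside $G$, and sum (5) over $b\in G$. The terms involving $s$ cancel, so the risk is at least
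$$
\frac7{16}\ell_0-\frac{\theta}{16k}\sum_b\|u_b\|_1\ge\frac7{16}\ell_0-\lambda\|U\|_1 .
$$
Thus $\operatorname{opt}(X(\gamma))\ge\frac7{16}\ell_0$, and (6) follows. ∎

## 4 Sublinear Algorithm for Dominated Features

We now allow any loss of the form (2) and any class frequencies $\pi_l=\frac1n\sum_iY_{il}$. The role of Assumption 1 can be seen at a saddle point. There, the entries of $\frac1nX^\top(V-Y)$ are at most $\lambda$, so
$$
\frac1n\sum_iV_{il}X_{ij}^2\le\frac1n\sum_iV_{il}X_{i,h(j)}\le\pi_l+\lambda .
$$
Rare classes therefore have stochastic gradients of small variance at the optimum. The iterates need not satisfy this inequality. However, their variance is bounded by a term of the same bilinear form as $\Phi$, and we compensate for that term by shifting the classifier.

**Atoms.** Fix a positive $\bar\pi\ge\lambda$. Let $\alpha_l=\min\{1,\sqrt{\bar\pi/\pi_l}\}$ and $\|U\|_{\bar\pi}=\sum_l\|U_l\|_1/\alpha_l$, where $U_l$ is the $l$-th column. This is the $\ell_1$-norm whenever $\bar\pi\ge\max_l\pi_l$.

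To an *atom* $a=(\sigma,j,l)\in\{\pm1\}\times[d]\times[k]$ we attach the matrices
$$
A_a=\sigma\alpha_l\,e_je_l^\top,\qquad B_a=\alpha_l^2\,e_{h(j)}e_l^\top .
$$
We add a null atom with $A_0=B_0=0$. With squares taken entrywise, Assumption 1 and the choice of $\alpha_l$ give
$$
(A_a^\top x_i)^2\le B_a^\top x_i\le1,\qquad
\Phi(B_a,Y)\le\bar\pi,\qquad
\lambda\|B_a\|_1\le\bar\pi,\qquad
\|B_a\|_{\bar\pi}\le1. \tag{8}
$$
For a distribution $p$ on atoms, put $A(p)=\sum_ap_aA_a$, $B(p)=\sum_ap_aB_a$ and $\phi(p)=\lambda\sum_ap_a\|A_a\|_1$. For a convex function $\psi$ on a simplex, define
$$
\operatorname{Prox}(\Theta,\psi)=\operatorname*{argmax}_p\Big\{\langle p,\Theta\rangle-\psi(p)-\sum_ap_a\log p_a\Big\}.
$$

**Algorithm 1.** Set $\rho=2R$, $\Theta=0\in\mathbb R^{2dk+1}$, and $\Xi_i=0\in\mathbb R^k$ for $i\in[n]$. For $t=1,\dots,T$:

1. Define, without computing them in full, $p^t=\operatorname{Prox}(\Theta,\eta t\phi)$ and the matrix $V^t$ with rows $v_i^t=\operatorname{Prox}(\Xi_i,\eta t\,\mathfrak f(\cdot,y_i)/\rho)$.
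2. Draw $a_t\sim p^t$, a uniform $i_t\in[n]$, and $l_t\sim v^t_{i_t}$.
3. For each atom $a$, add $\log\big(1-\eta\,x_{i_t}^\top A_a(e_{l_t}-y_{i_t})\big)$ to $\Theta_a$.
4. For each $i$, add $\log(1+\eta A_{a_t}^\top x_i)$ to $\Xi_i$, entrywise.

Output the shifted average
$$
\widehat U=\frac\rho T\sum_{t=1}^T\big(A_{a_t}-\eta B_{a_t}\big).
$$
Also output the matrix $\widehat V$ whose $i$-th row averages $v_i^t$ over $\lceil T/n\rceil$ *snapshot times*. These times are uniform on $[T]$, and are drawn in advance, all independently.

The output $\widehat U$ may leave the ball of radius $R$, which is harmless since (1) is unconstrained. We measure accuracy by
$$
\operatorname{Gap}(\widehat U,\widehat V)=F(\widehat U)-\min_{\|U\|_{\bar\pi}\le R}f(U,\widehat V).
$$
This bounds $F(\widehat U)-\min F$ whenever some minimizer satisfies $\|U^*\|_{\bar\pi}\le R$.

**Theorem 4.1.** *Under Assumption 1, let $L=\log(2dk+1)$ and $\eta=\min\{1/14,\sqrt{L/(6\bar\pi T)}\}$. Then*
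$$
\mathbb E\operatorname{Gap}(\widehat U,\widehat V)\le40R\sqrt{\frac{\bar\pi L}{T}}+\frac{112RL}{T}.
$$

The proof is in Appendix B.2.

**Complexity.** We have $p^t_a\propto\exp(\Theta_a-\eta t\lambda\|A_a\|_1)$. Step 3 reads one row of $X$ and changes at most $4d$ atoms. By storing the sum of $e^{\Theta_a}$ over each class, we can draw $a_t$ in $O(k+d)$ operations. Step 4 reads one column and changes one entry of each $\Xi_i$.

A single dual row costs $O(k)$ operations, since
$$
v^t_{il}\propto\exp\big(\Xi_{il}-\eta tY_{il}/\rho\big)\ \ \text{(hinge)},\qquad
v^t_{il}\propto\exp\Big(\frac{\Xi_{il}}{1+\eta t/\rho}\Big)\ \ \text{(logistic)}.
$$
Only the row $i_t$ and at most $T+n$ snapshots are ever computed. For both losses the total cost is $O(T(d+n+k)+(d+n)k)$, with no preliminary pass over $X$.

**Remark 4.1.** The gain does not require balanced classes. Suppose that $\lambda\le1/k$ and that every column of $U^*$ has $\ell_1$-norm at most $r$, where $r\ge\varepsilon$. With $\bar\pi=1/k$ we get $\|U^*\|_{\bar\pi}\le r\sum_l\sqrt{1+k\pi_l}\le\sqrt2\,kr$. Hence $O(kr^2L/\varepsilon^2)$ iterations suffice for any class frequencies. The earlier guarantee with $R=kr$ is $\widetilde O(k^2r^2/\varepsilon^2)$.

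## 5 Conclusion and Perspectives

For balanced classes in high dimension, we found the row and column complexity of $\ell_1$-regularized multiclass classification up to constants. The rate of Babichev et al. is nearly optimal for arbitrary features. It improves by a factor $k$, and no further, with an intercept or nonnegative features. Two questions remain open.

- Our lower bound on individual entries concerns arbitrary features. We have not shown that $\widetilde\Omega(dR^2/(k\varepsilon^2))$ entries are needed under Assumption 1.
- The lower bounds assume that $d$ is a large power of $R/\varepsilon$. It would be interesting to find the smallest dimension in which the factor $k$ separation appears.

## A Auxiliary Lemmas

The following facts are standard. We prove them in the form that we need.

**Lemma A.1.** *If the examples $(x_i,y_i)$ are independent, $\|x_i\|_\infty\le1$, and $\bar F=\mathbb EF$, then*
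$$
\mathbb E\sup_{\|U\|_1\le R}\big(\bar F(U)-F(U)\big)\le4R\sqrt{2\log(2dk)/n}.
$$

*Proof.* Maurer (2016) shows that, for functions $\varphi_i$ that are $G$-Lipschitz in the Euclidean norm, any set of tuples $(s_i)$, and independent uniform signs,
$$
\mathbb E\sup\sum_i\sigma_i\varphi_i(s_i)\le\sqrt2\,G\;\mathbb E\sup\sum_{i,l}\sigma_{il}s_{il}.
$$
By symmetrization and this inequality with $G=\sqrt2$, the left-hand side of the lemma is at most $\frac{4R}n\,\mathbb E\max_{j,l}|\sum_i\sigma_{il}X_{ij}|$. The last expectation is at most $\sqrt{2n\log(2dk)}$. ∎

**Lemma A.2.** *Let $\psi$ be convex and continuous on $\Delta_m$, $0<\eta\le1/2$, and $\xi^t\in[-1,1]^m$. Put $\Theta^t=\sum_{\tau<t}\log(1+\eta\xi^\tau)$ and $p^t=\operatorname{Prox}(\Theta^t,\eta t\psi)$. Then, for every $p\in\Delta_m$,*
$$
\sum_{t=1}^T\big[\langle p,\xi^t-\eta(\xi^t)^2\rangle-\psi(p)\big]\le\sum_{t=1}^T\big[\langle p^t,\xi^t\rangle-\psi(p^t)\big]+\frac{\log m}\eta .
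$$

*Proof.* Let $\Psi_t(\Theta)$ be the value of the maximum defining $\operatorname{Prox}(\Theta,\eta t\psi)$. Substituting $p^t$ gives $\Psi_t(\Theta^t)\le\Psi_{t-1}(\Theta^t)-\eta\psi(p^t)$.

By the optimality condition at $p^t$, the objective of $\Psi_t(\Theta^t)$ at any $p$ is at most $\Psi_t(\Theta^t)-\mathrm{KL}(p\|p^t)$. Hence
$$
\Psi_t(\Theta^{t+1})-\Psi_t(\Theta^t)\le\max_p\big\{\langle p,\log(1+\eta\xi^t)\rangle-\mathrm{KL}(p\|p^t)\big\}=\log\langle p^t,1+\eta\xi^t\rangle\le\eta\langle p^t,\xi^t\rangle .
$$
Sum over $t$. Then use $\Psi_0(0)=\log m$, $\Psi_T(\Theta^{T+1})\ge\langle p,\Theta^{T+1}\rangle-\eta T\psi(p)$, and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. ∎

**Lemma A.3.** *Let $\zeta^t\in[-1,1]^m$ be adapted, and let $\mathbb E_t$ denote expectation given the past. Then*
$$
\mathbb E\max_a\sum_t\big(\zeta^t_a-\mathbb E_t\zeta^t_a-\mathbb E_t(\zeta^t_a)^2\big)\le\log m .
$$

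*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, the exponential of each sum has expectation at most one. Bound the maximum by the logarithm of the sum of exponentials, and apply Jensen's inequality. ∎

## B Deferred Proofs

### B.1 Proof of Theorem 3.1

We may assume $\|\widehat U\|_1\le R$, since otherwise zero is a better output. Note also that (6) forces $q\le m$.

**1°. Localization.** Fix an integer $M\ge1$. For $S\subset[m]$, write $\gamma^S=\gamma-\frac1M\mathbf 1_{[m]\setminus S}$. Start from $\gamma=\mathbf 1$, and $M$ times replace $\gamma$ by $\gamma^S$, where $S$ minimizes $\operatorname{opt}(X(\gamma^S))$ subject to $|S|<q$.

The final vector is the average of the indicators of the chosen sets, so its coordinates sum to at most $q-1$. By (6), some step raises the optimal value by at least $\Gamma/M$. Fix the vector $\gamma\ge\frac1M\mathbf 1$ preceding that step. Then
$$
\operatorname{opt}(X(\gamma^S))\ge\operatorname{opt}(X(\gamma))+\Gamma/M\qquad\text{for all }|S|<q. \tag{9}
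$$

**2°. The random instance.** Replicate the rows, and keep the notation $I_b,g_b$ for the replicated sets and columns. Draw the signs of all noisy copies independently. A copy of $g_b$ is *good* if its signs have mean $2\theta\gamma_b$, and *bad* if they have mean $2\theta(\gamma_b-1/M)$. Its expectation is then the $b$-th appended column of $X(\gamma)$ or of $X(\gamma^\emptyset)$, respectively.

Put $\delta=|\theta|/M$. The two means lie in $[-\frac12,\frac12]$ and differ by $2\delta$. So the $\chi^2$ and Kullback–Leibler divergences between a good and a bad sign are at most $6\delta^2$, in either order.

Fix an integer $r\le2\kappa^2$, and let $D=\lfloor d/(2mr)\rfloor$. The matrix $X$ consists of $X(\gamma^\emptyset)$, of $r$ groups of $D$ noisy copies for each $b$, and of zero columns. In each group, one copy at an independent uniform position is good and the others are bad.

Let $\bar F$ be the expectation of $F$ given the positions. Lemma A.1, the choice of $n$, and $\mathbb E\min F\le\mathbb E\min\bar F$ yield
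$$
\mathbb E\big[F(\widehat U)-\min F\big]\ge\mathbb E\big[\bar F(\widehat U)-\min\bar F\big]-\varepsilon .
$$
Hence the algorithm is not $\varepsilon$-accurate if
$$
\mathbb P\big(\bar F(\widehat U)\ge\min\bar F+6\varepsilon\big)\ge1/2. \tag{10}
$$

Take a minimizer for $X(\gamma)$, and split the weights of its $b$-th appended column equally among the $r$ good copies of $g_b$. This preserves the norm and the expected scores. On each example, the expected $\ell_1$-deviation of the scores is at most $R/\sqrt r$. Thus
$$
\min\bar F\le\operatorname{opt}(X(\gamma))+R/\sqrt r. \tag{11}
$$

Call a column *listed* if the corresponding row of $\widehat U$ has $\ell_1$-norm above $\varepsilon/(mr)$. At most $\kappa mr$ columns are listed. Zeroing the rows of all unlisted good copies raises $\bar F(\widehat U)$ by at most $\varepsilon$.

**3°. Row and column queries.** Take $M=\lfloor\Gamma/(8\varepsilon)\rfloor$ and $r=\lceil\kappa^2\rceil$. Let $S$ be the set of $b$ for which some good copy of $g_b$ is listed.

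After zeroing the unlisted good copies, every column in use has an expectation that is zero or a convex combination of columns of $X(\gamma^S)$. By Jensen's inequality, $\bar F(\widehat U)\ge\operatorname{opt}(X(\gamma^S))-\varepsilon$. If $|S|<q$, then (9) and (11) give $\bar F(\widehat U)\ge\min\bar F+6\varepsilon$.

Let $\nu=\log D/(12\delta^2)$, and suppose that the algorithm makes at most $T\le q\nu$ queries. Fix a group of copies of $g_b$. Let $\mathbb P_j$ be the law under which its good copy is at position $j$, and $\mathbb P_0$ the law under which all its copies are bad. Let $E_j$ be the event that the algorithm requests column $j$, or halts with $j$ listed, at a time when it has read at most $\nu$ rows of $I_b$.

This event is determined by the other columns, the internal randomness, and the first $\lfloor\nu\rfloor$ signs of column $j$ in the order in which they are revealed. Under $\mathbb P_0$, the likelihood ratio of these signs has second moment at most $e^{6\delta^2\nu}=\sqrt D$. By Cauchy–Schwarz, $\mathbb P_j(E_j)\le D^{1/4}\sqrt{\mathbb P_0(E_j)}$. Since $\sum_j\mathbb P_0(E_j)\le T+\kappa mr$, we get
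$$
\frac1D\sum_j\mathbb P_j(E_j)\le D^{-1/4}\sqrt{T+\kappa mr}.
$$

From $\Gamma\le R|\theta|$ we have $1/\delta\le\kappa$, so $T\le\kappa^3\log D$. Also $mr\le2\kappa^3$. For $d\ge\kappa^C$ with $C$ large, we have $D\ge\sqrt d$, and the last display is at most $1/(2mr)$.

A union bound over the $mr$ groups shows that, with probability at least $1/2$, no event $E_j$ occurs at a good position. In that case, more than $\nu$ rows of $I_b$ were read for every $b\in S$, so $|S|<q$. This proves (10). An accurate algorithm thus needs $T>q\nu$, and (i) follows from $\delta\le16|\theta|\varepsilon/\Gamma$.

**4°. Entry queries.** Now $m=q=1$. Take $J=\lceil2\log_2\kappa\rceil$ and $M=\lfloor\Gamma/(8(J+1)\varepsilon)\rfloor\ge1$.

Let $\mu(r)$ be the minimum of the expected objective for the matrix formed by $X(\gamma^\emptyset)$ and $r$ good copies. It is nonincreasing in $r$. Adding bad copies does not change it: by Jensen's inequality, their weights can be moved to their common expectation, which is a column of $X(\gamma^\emptyset)$.

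By (9) and (11), $\mu(0)-\mu(2^J)\ge7(J+1)\varepsilon$. Hence some $r\in\{1,2,4,\dots,2^J\}$ satisfies
$$
\mu(\lfloor r/2\rfloor)\ge\mu(r)+7\varepsilon .
$$
Use this $r$ in 2°. If at most $r/2$ good copies are listed, then $\bar F(\widehat U)\ge\mu(\lfloor r/2\rfloor)-\varepsilon\ge\min\bar F+6\varepsilon$.

Let $\nu=D/(1200\delta^2)$, and suppose that the algorithm reads at most $r\nu/8$ entries. Then at most $r/8$ groups receive more than $\nu$ queries. Fix a group, and define $\mathbb P_j,\mathbb P_0$ as before. Let $E_j$ now be the event that the group receives at most $\nu$ queries and $j$ is listed.

Stop the algorithm before it exceeds $\nu$ queries to this group, and let $n_j$ count its queries to column $j$. By the chain rule, the stopped transcripts satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le6\delta^2\,\mathbb E_0n_j$, where $\sum_jn_j\le\nu$. Pinsker's inequality and concavity give
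$$
\frac1D\sum_j\mathbb P_j(E_j)\le\frac{\kappa r}D+\sqrt{\frac{3\delta^2\nu}D}=\frac{\kappa r}D+\frac1{20}\le\frac18 .
$$
The expected number of listed good copies is therefore at most $r/8+r/8=r/4$, and Markov's inequality gives (10). An accurate algorithm must read more than $r\nu/8\ge cd/\delta^2$ entries, which proves (ii). ∎

### B.2 Proof of Theorem 4.1

Define
$$
\Sigma=\frac\rho T\sum_t\big[\Phi(A(p^t),V^t-Y)+\phi(p^t)\big].
$$

**1°. The dual updates.** Apply Lemma A.2 to each row $i$, with $\xi^t=A_{a_t}^\top x_i$ and $\psi=\mathfrak f(\cdot,y_i)/\rho$. Bound $(\xi^t)^2$ by (8), multiply by $\rho/T$, and average over $i$. For every $V$ this gives
$$
\Phi(\widehat U,V)-\mathcal F(V)\le\frac1T\sum_t\big[\rho\,\Phi(A_{a_t},V^t)-\mathcal F(V^t)\big]+\frac{\rho L}{\eta T}.
$$
Again by (8),
$$
\lambda\|\widehat U\|_1-\Phi(\widehat U,Y)\le\frac\rho T\sum_t\big[\lambda\|A_{a_t}\|_1-\Phi(A_{a_t},Y)\big]+2\rho\eta\bar\pi .
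$$
Add the two inequalities, maximize over $V$, and take expectations. By convexity, $\mathbb E\mathcal F(\widehat V)\le\frac1T\sum_t\mathbb E\mathcal F(V^t)$. Therefore
$$
\mathbb EF(\widehat U)\le\mathbb E\Sigma-\mathbb E\mathcal F(\widehat V)+\rho\Big(2\eta\bar\pi+\frac L{\eta T}\Big). \tag{12}
$$

**2°. The primal updates.** For $v\in\Delta_k$, put
$$
z_a(i,v)=x_i^\top A_a(v-y_i),\qquad\omega_a(i,v)=x_i^\top B_a(v+y_i).
$$
By (8), $|z_a|\le1$ and $z_a^2\le\omega_a\le2$. Let $z^t,\omega^t$ be the values at $(i_t,e_{l_t})$, so that $\mathbb E_tz^t_a=\Phi(A_a,V^t-Y)$ and $\mathbb E_t\omega^t_a=\Phi(B_a,V^t+Y)$. Lemma A.2 with $\xi^t=-z^t$ and $\psi=\phi$ yields
$$
\frac{\mathbb E\Sigma}\rho\le\mathbb E\min_p\Big\{\Big\langle p,\frac1T\sum_t(z^t+\eta\omega^t)\Big\rangle+\phi(p)\Big\}+\frac L{\eta T}. \tag{13}
$$

**3°. Passing to the snapshots.** Let $\bar V=\frac1T\sum_tV^t$, $\bar z_a=\Phi(A_a,\bar V-Y)$ and $\bar\omega_a=\Phi(B_a,\bar V+Y)$. Define $\hat z,\hat\omega$ in the same way from $\widehat V$. Since $\eta\le1/14$, for $0\le u\le7$ we have
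$$
(\eta z_a+u\eta^2\omega_a)^2\le\eta^2\omega_a(2+4u^2\eta^2)\le3\eta^2\omega_a\le1 .
$$

Apply Lemma A.3 first to $\eta z^t+\eta^2\omega^t$. Then condition on the run, and apply it to $-(\eta z+7\eta^2\omega)$ evaluated at the $n\lceil T/n\rceil\ge T$ independent snapshots $(i,v_i^t)$. We obtain, simultaneously for all atoms,
$$
\frac1T\sum_t(z^t_a+\eta\omega^t_a)\le\bar z_a+4\eta\bar\omega_a+\mathcal E_1,\qquad
\bar z_a+4\eta\bar\omega_a\le\hat z_a+7\eta\hat\omega_a+\mathcal E_2,
$$
where $\mathbb E\mathcal E_1$ and $\mathbb E\mathcal E_2$ are at most $L/(\eta T)$. Moreover, by (8),
$$
\hat z_a+7\eta\hat\omega_a\le\Phi(A_a+7\eta B_a,\widehat V-Y)+14\eta\bar\pi .
$$

**4°. Shifting the comparator.** For $\|Z\|_{\bar\pi}\le1$, let $p_Z$ put mass $|Z_{jl}|/\alpha_l$ on the atom $(\operatorname{sign}Z_{jl},j,l)$, and the remaining mass on the null atom. Then $A(p_Z)=Z$ and $\phi(p_Z)=\lambda\|Z\|_1$.

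Given $U$ with $\|U\|_{\bar\pi}\le R$, the continuous map $Z\mapsto U/\rho-7\eta B(p_Z)$ sends the unit ball of $\|\cdot\|_{\bar\pi}$ into itself. By Brouwer's theorem it has a fixed point $Z$. For $p=p_Z$ we get
$$
\rho\big(A(p)+7\eta B(p)\big)=U,\qquad\rho\,\phi(p)\le\lambda\|U\|_1+7\rho\eta\bar\pi .
$$
Together with (13) and 3°, this gives
$$
\mathbb E\Sigma\le\mathbb E\min_{\|U\|_{\bar\pi}\le R}\big\{\Phi(U,\widehat V-Y)+\lambda\|U\|_1\big\}+\rho\Big(21\eta\bar\pi+\frac{3L}{\eta T}\Big).
$$
Combining with (12), we arrive at $\mathbb E\operatorname{Gap}\le2R\big(23\eta\bar\pi+4L/(\eta T)\big)$. Substituting $\eta$ completes the proof. ∎

### B.3 Proof of Proposition 2.1

Let $U^*$ be a minimizer with $\|U^*\|_1\le R$, and let $\log\tau=9R/(k\varepsilon)$. Let $N(t)$ count the columns of $U^*$ with $\ell_1$-norm above $t$. Since $\int_0^\infty N(t)\,dt\le R$, some $t\in[2R/k,\,2R\tau/k]$ satisfies $tN(t)\le R/\log\tau$. Call the $N(t)$ corresponding classes *heavy*, and the remaining $k'\ge k/2$ classes *light*.

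Form $U'$ by replacing every heavy column with the average of the light columns. This does not increase the penalty. On an example with a light label $l$, each replaced column contributes to the maximum in the hinge loss the term
$$
\frac1{k'}\sum_{l'\text{ light}}(1+s_{l'}-s_l),
$$
which exceeds the old loss by at most $1/k'$. On an example with a heavy label, the new loss is at most $1+2t\le3t$. Since the classes are balanced,
$$
F(U')\le\min F+\frac2k+\frac{3tN(t)}k\le\min F+\frac{2\varepsilon}3,\qquad
\sum_l\|U'_l\|_1^2\le Rt\le\frac{2R^2\tau}k .
$$

It remains to compete with $U'$. Let $\varphi$ be a potential that is $1$-strongly convex in some norm, with $\min\varphi=\varphi(0)=0$, and let the stochastic subgradients of the risk have dual norm at most $G$. Composite stochastic mirror descent, started at zero and tuned to a bound $\Omega\ge\varphi(U')$, returns after $T$ steps a point with expected objective at most $F(U')+G\sqrt{2\Omega/T}$ (Duchi et al., 2010).

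Take $p=1+1/\log(3d)$ and $\varphi(U)=\frac1{2(p-1)}\sum_l\|U_l\|_p^2$. This potential is $1$-strongly convex in the norm $(\sum_l\|U_l\|_p^2)^{1/2}$. The subgradient $x_i(v-y_i)^\top$ at a uniformly sampled row has dual norm at most $\sqrt2\,e$, and we may take $\Omega=R^2\tau\log(3d)/k$. Thus $\lceil C\tau R^2\log(3d)/(k\varepsilon^2)\rceil$ row queries make the additional error at most $\varepsilon/3$. ∎
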